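# Nonparametric Regression with Response Missing Not at Random: Sharp Minimax Estimation via the Scale

Claude

*Autonomous unpublished manuscript*

**Abstract**

A univariate regression function is estimated when the scale depends on auxiliary covariates and the response may be missing not at random. The availability likelihood is the product of an unknown function of the covariates and an unknown, possibly discontinuous, function of the predictor and the response. Errors are conditionally symmetric with an unknown law of finite Fisher information. Positivity and Lipschitz conditions are imposed, together with a nondegeneracy condition which, for normal errors, says that the scale varies with the auxiliary covariates at every value of the predictor. Then the classical MISE rate over Sobolev classes of order $\alpha>1$ is preserved, and the sharp local minimax constant is found. It involves the harmonic mean of the availability at two responses placed symmetrically about the regression function. A data-driven estimator attains this constant. The same estimator attains the smaller missing-at-random constant if the response is in fact missing at random.

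**Key Words:** Adaptation, Availability likelihood, Heteroscedasticity, MNAR, Shadow variable, Sharp minimaxity

## 1. Introduction

In the heteroscedastic regression

$$Y=m(X)+\sigma(X,\mathbf Z)\epsilon, \tag{1}$$

the predictor $X\in[0,1]$ enters the regression function $m$, while the auxiliary covariates $\mathbf Z\in[0,1]^D$ act only on the noise. Efromovich (2013) showed that $\mathbf Z$ changes the sharp constant, though not the rate, of the mean integrated squared error (MISE). Jiang and Efromovich (2020) extended this theory to a sample of size $n$ from $(X,\mathbf Z,AY,A)$, where $A$ indicates that the response is observed. They assume that the response is missing at random (MAR), so that $\mathbb P(A=1|X,\mathbf Z,Y)=w(X,\mathbf Z)$. For normal errors and design density $f$, their minimax risk is governed by the coefficient of difficulty

$$d=\int_0^1\frac{dx}{\mathcal I(x)},\qquad \mathcal I(x)=\int f(x,\mathbf z)w(x,\mathbf z)\sigma^{-2}(x,\mathbf z)\,d\mathbf z. \tag{2}$$

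In that theory, heteroscedasticity and missing data are two complications to be overcome. We ask whether the first can cure the second. Does a scale that depends on $\mathbf Z$ make the MAR assumption unnecessary, and if so, at what cost?

Let the response be missing not at random (MNAR), with

$$\mathbb P(A=1|X=x,\mathbf Z=\mathbf z,Y=y)=w(x,\mathbf z)\,v(x,y), \tag{3}$$

where $w$ and $v$ are unknown and take values in $(0,1]$. The case $v\equiv1$ is MAR. With a constant scale, $m$ is not identifiable under (3), even for standard normal errors.

To see how the scale helps, let $p(u|x,\mathbf z)$ be the conditional density of $Y-m(X)$, and set

$$h(x,\mathbf z,u):=f(x,\mathbf z)w(x,\mathbf z)p(u|x,\mathbf z),\quad q(x,u):=\int h\,d\mathbf z,\quad g(\mathbf z|x,u):=\frac{h(x,\mathbf z,u)}{q(x,u)}. \tag{4}$$

A complete case has subdensity $h(x,\mathbf z,y-m(x))v(x,y)$. Hence $\mathbf Z$, given $X=x$, $Y=y$ and $A=1$, has density $g(\mathbf z|x,y-m(x))$, in which $v$ has cancelled. For symmetric errors, this density is symmetric in $y$ about $m(x)$. A scale that depends on $\mathbf Z$ makes it vary with $y$, so that its center can be located.

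Under the symmetry, regularity and nondegeneracy assumptions of Section 2, we prove three results. The sharp local minimax constant under (3) is obtained by replacing $\mathcal I$ with an explicit information $\mathcal J$. A data-driven estimator attains it, with no smoothness required of $v$ and none required in $\mathbf z$. If MAR happens to hold, the same estimator attains the MAR constant.

Several ingredients have precedents. The cancellation of $v$ underlies the pseudolikelihood of Tang, Little and Raghunathan (2003). Product mechanisms are treated for parametric regression by Liang and Qin (2000) and Zhao, Yang and Ning (2018). For constant $w$, the vector $\mathbf Z$ is called a shadow variable. The closest identification results are those of Miao, Tchetgen Tchetgen and Geng (2015, Theorem 3), for location-scale models with an independent error satisfying a tail condition, and of Andrews and Kasy (2019), who identify publication probabilities from normal estimates with varying known standard errors. Ma, Kim and Genton (2013) estimate a center of symmetry under a modeled selection mechanism. These papers do not address minimax estimation of a regression curve.

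The general nonparametric theory of shadow variables does not apply here. The completeness condition of D'Haultfœuille (2010) fails, since bounded odd functions of $Y-m(X)$ have zero mean given the covariates. Li, Miao and Tchetgen Tchetgen (2023) estimate a mean under the alternative condition that $\mathbb E\{\psi(X,\mathbf Z)|X,Y,A=1\}=Y$ for some $\psi$. This also fails, since the left side is even in $Y-m(X)$.

Section 2 presents the lower bound and the estimator, Section 3 contains the proofs, and Section 4 concludes.

## 2. Asymptotic Theory

Let $\varphi_0=1$ and $\varphi_j(x)=2^{1/2}\cos(\pi jx)$. For $\alpha>1$ and $Q>0$, introduce the Sobolev class and Pinsker's (1980) risk,

$$\mathcal E(\alpha,Q):=\Big\{\sum_{j\ge0}\theta_j\varphi_j:\ \sum_{j\ge0}[1+(\pi j)^{2\alpha}]\theta_j^2\le Q\Big\},$$

$$\mathcal R_n(d):=[Q(2\alpha+1)]^{1/(2\alpha+1)}\Big[\frac{\alpha}{\pi(\alpha+1)}\,\frac dn\Big]^{2\alpha/(2\alpha+1)}.$$

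We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2[0,1]$, and $\iint$ for integration over $(\mathbf z,u)\in[0,1]^D\times\mathbb R$. The nuisance functions are $f$, $w$, $v$ and $p$.

**Assumption 2.1.** *The density $p(u|x,\mathbf z)$ is even in $u$.*

Thus $m$ is the conditional center of symmetry, and it is the conditional mean whenever that exists. The law of $\epsilon$ may depend on the covariates.

**Assumption 2.2.** *There is a constant $L\ge1$ such that, for every $T\ge0$ and every $\mathbf z$, the function $\ln h(\cdot,\mathbf z,\cdot)$ has absolute value and Lipschitz constant at most $L(1+T)^L$ on $[0,1]\times[-T,T]$. The function $v$ is measurable, and $\ln v(x,y)\ge-L(1+|y|)^L$.*

**Assumption 2.3.** *There is no $x\in[0,1]$ for which the map $u\mapsto g(\cdot|x,u)\in L_1$ is periodic or constant. The information $\mathcal I(x):=\iint h(\partial_u\ln h)^2$ is integrable on $[0,1]$.*

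For normal errors this $\mathcal I$ agrees with (2). We keep the notation $d=\int_0^1\mathcal I^{-1}(x)dx$ in general.

Suppose that $\epsilon$ is independent of the covariates and has an even density $p_\epsilon$ that strictly decreases on $[0,\infty)$. Then nonperiodicity holds exactly when, for each $x$, the scale $\sigma(x,\cdot)$ is not almost everywhere constant. Indeed, a period $u_0>0$ gives $g(\cdot|x,u_0)=g(\cdot|x,0)$, which forces $p_\epsilon(u_0/\sigma(x,\mathbf z))$ to be constant in $\mathbf z$. The converse is immediate.

The conditions on $h$ therefore cover normal, Laplace, logistic and Student errors with such a scale, provided that $fw$ and $\sigma$ are bounded away from zero and infinity and are uniformly Lipschitz in $x$. A scale with two values suffices. The factor $v$ may be logistic, probit, or any measurable function bounded away from zero.

Set $s:=\partial_u\ln g$ and $v_\pm(x,u):=v(x,m(x)\pm u)$, and define

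$$H:=\frac{2v_+v_-}{v_++v_-},\qquad \mathcal J(x):=\iint H\,h\,s^2,\qquad d_*:=\int_0^1\frac{dx}{\mathcal J(x)}. \tag{5}$$

Because $d_*$ depends on $m$, we use the local minimax approach of Golubev (1991). A *pivot* consists of a function $m_0\in\mathcal E(\alpha,Q_0)$, for some finite $Q_0$, and nuisance functions $f_0,w_0,v_0,p_0$ satisfying Assumptions 2.1–2.3. From now on, $s$, $v_\pm$, $H$, $\mathcal I$, $\mathcal J$, $d$ and $d_*$ are evaluated at the pivot. Lemma 3.1 below shows that $d_*<\infty$. For $\delta\in(0,1)$, let

$$\mathcal F(\delta):=\{m:\ m-m_0\in\mathcal E(\alpha,Q),\ \|m-m_0\|_\infty\le\delta\}.$$

Let $\mathcal N(\delta)$ consist of all nuisance functions that satisfy Assumptions 2.1 and 2.2 with the constant $2L$, and for which

$$|\ln h-\ln h_0|\le\delta,\qquad v\ge e^{-\delta}v_0 .$$

The restriction on $v$ is one-sided, so $\mathcal N(\delta)$ contains arbitrarily rough mechanisms.

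**Theorem 2.1.** *Consider model (1), (3) and let $\alpha>1$. For every pivot and every $\delta\in(0,1)$,*

$$\liminf_{n\to\infty}\ \inf_{\tilde m}\ \sup_{\mathcal F(\delta)\times\mathcal N(\delta)}\frac{\mathrm{MISE}(\tilde m,m)}{\mathcal R_n(d_*)}\ge1. \tag{6}$$

*The infimum is over all estimators. They may use the incomplete cases, the pivot, $\alpha$, $Q$ and $\delta$.*

The harmonic mean in (5) has a simple meaning. A response at $m(x)+u$ is informative only through comparison with responses near $m(x)-u$, so the less available side limits the information.

At a MAR pivot we have $H=1$. Since $\partial_u\ln h_0=s+\partial_u\ln q_0$ and $\int sg_0\,d\mathbf z=0$,

$$\mathcal I(x)=\mathcal J(x)+\int\frac{[\partial_uq_0(x,u)]^2}{q_0(x,u)}\,du. \tag{7}$$

The last term is the information in the complete cases after $\mathbf Z$ is deleted. Thus *the information that survives the loss of MAR is exactly the information contributed by the auxiliary covariates.*

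### 2.1 A Data-Driven Estimator

The complete cases are reweighted so that their responses become approximately uniform, which removes $v$ and restores symmetry. A one-step estimate of the center, in the spirit of Bickel (1982), is then computed in each of many narrow bins. Reduction to binwise pseudo-responses follows Brown, Cai and Zhou (2008). Sharp adaptation by sample splitting among Pinsker filters is used by Rigollet and Tsybakov (2007).

Set

$$b:=\lfloor\ln(n+20)\rfloor,\quad T:=1+\lfloor\ln\ln b\rfloor,\quad K:=\lceil n^{1/2}b^{-2}\rceil,\quad \gamma:=bK^{-1/2}.$$

Split the sample into parts $\mathcal D_1,\mathcal D_2,\mathcal D_3$ of sizes $n_1=n_2=\lfloor n/b\rfloor$ and $n_3=n-2n_1$. Divide $[0,1]$ into $K$ equal bins $I_k$, and form the cells $C_{kj}:=I_k\times[j/K,(j+1)/K)$, $j\in\mathbb Z$.

Let $\mathcal A=\{a_1,a_2,\dots\}$ list the finite rational linear combinations of the functions

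$$u^{2i+1}(j^2-u^2)_+^3\prod_{r=1}^D\varphi_{k_r}(z_r),\qquad i,k_r\ge0,\ j\ge1.$$

These test functions are odd in $u$. By polynomial approximation, they are dense among the odd functions in any weighted $L_2$ space whose weight is locally bounded away from zero and infinity. Write $a':=\partial_ua$. Let $\mathcal A_n$ contain those of $a_1,\dots,a_T$ that vanish for $|u|\ge T$ and satisfy $|a|,|a'|,|a''|\le T$. Every $a\in\mathcal A$ belongs to $\mathcal A_n$ for large $n$.

For a complete case $l$ in $\mathcal D_i$, let $N_l$ be the number of complete cases of $\mathcal D_i$ in the cell containing $(X_l,Y_l)$. Its *flattening weight* is $W_l:=1/(KN_l)$. With sums over the complete cases of $\mathcal D_i$ having $X_l\in I_k$, define

$$S_k^{(i)}(a,t):=\sum_lW_l\,a(\mathbf Z_l,Y_l-t),\qquad \hat V_k^{(i)}(a,t):=\frac{n_i}K\sum_lW_l^2a^2(\mathbf Z_l,Y_l-t). \tag{8}$$

*Step 1.* Let the pilot $t_k$ be a point of smallest modulus in $K^{-1}\mathbb Z\cap[-T,T]$ at which $\max_{a\in\mathcal A_n}|S_k^{(1)}(a,t)|\le2\gamma$.

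*Step 2.* Let $\hat a_k$ attain

$$\hat\kappa_k:=\min_{a\in\mathcal A_n}\frac{\hat V_k^{(1)}(a,t_k)+T^{-1}}{[S_k^{(1)}(a',t_k)]^2}. \tag{9}$$

*Step 3.* For $i=2,3$ and $x\in I_k$, define the pseudo-response

$$\hat Y^{(i)}(x):=t_k+\frac{S_k^{(i)}(\hat a_k,t_k)}{S_k^{(1)}(\hat a_k',t_k)}. \tag{10}$$

Keeping the same pilots, repeat Steps 2 and 3 with the *plain weights* $W_l=K/n_i$, and call the result for $i=3$ the plain pseudo-response $\hat Y^\circ$. A pseudo-response is set to zero in any bin where it is undefined.

*Step 4.* For $\beta\in\{1,1+b^{-1},\dots,b\}$ and $J\in\{(1+b^{-1})^i:i\ge0\}\cap[1,n]$, put $\lambda_j:=1$ for $j\le b$ and $\lambda_j:=(1-(j/J)^\beta)_+$ for $j>b$. Form the $O(b^4)$ candidates

$$\sum_j\lambda_j\langle\hat Y^{(3)},\varphi_j\rangle\varphi_j\qquad\text{and}\qquad\sum_j\lambda_j\langle\hat Y^\circ,\varphi_j\rangle\varphi_j. \tag{11}$$

Choose the candidate closest in $L_2$ to $\hat Y^{(2)}$, and truncate its values to $[-b,b]$. This is the estimator $\hat m$. It depends only on the data.

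**Theorem 2.2.** *Consider model (1), (3) and let $\alpha>1$. For every pivot,*

$$\lim_{\delta\to0}\ \limsup_{n\to\infty}\ \sup_{\mathcal F(\delta)\times\mathcal N(\delta)}\frac{\mathrm{MISE}(\hat m,m)}{\mathcal R_n(d_*)}=1. \tag{12}$$

*Moreover, for some $\delta_0>0$, the MISE of $\hat m$ is $O(n^{-2\alpha/(2\alpha+1)})$ uniformly over $\mathcal E(\alpha,Q)\times\mathcal N(\delta_0)$.*

Taking $v_0=\exp\{-L(1+|y|)^L\}$ shows that the rate is uniform over all factors $v$ allowed by Assumption 2.2.

### 2.2 Response Missing at Random

By (7), $d_*>d$ at a MAR pivot. One might therefore expect $\hat m$ to be inefficient when MAR is true. It is not.

**Theorem 2.3.** *Let $\alpha>1$, and let the nuisance functions be fixed, satisfy Assumptions 2.1–2.3, and have $v\equiv1$. Then*

$$\sup_{m\in\mathcal E(\alpha,Q)}\mathrm{MISE}(\hat m,m)=\mathcal R_n(d)(1+o(1)). \tag{13}$$

*No estimator has an asymptotically smaller maximal risk, even if it knows all the nuisance functions.*

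For normal errors, (13) is the bound of Jiang and Efromovich (2020). There is no conflict with Theorem 2.1, because every $\mathcal N(\delta)$ contains MNAR mechanisms. One estimator can attain both constants because the choice in Step 4 costs only $n^{-1}$ times a power of $\ln n$, which is negligible beside a nonparametric risk.

### 2.3 Role of the Assumptions

None of the three structural conditions can simply be dropped.

Take normal errors, $m\equiv\pm1$, and the availability likelihood $\exp\{-(y\pm1)^2/(2\sigma^2(x,\mathbf z))\}$. Both signs give the same law of the data. For constant $\sigma$ this mechanism has the form (3), so nondegeneracy is needed. For nonconstant $\sigma$ the example shows that some restriction like (3) is needed. Miao, Ding and Geng (2016, Example 3) give a similar example.

Nor can symmetry be replaced by a zero conditional mean. Take normal errors, $m\equiv0$, $w=v\equiv1/2$, and a scale with two values, giving response densities $p_1$ and $p_2$. By linear independence, there is a smooth compactly supported $k$ with $\int kp_i\,dy=0$ and $\int ykp_i\,dy=1$ for $i=1,2$. For small $t$, the densities $p_i(1+tk)$ have the common mean $t$. Together with $v=1/[2(1+tk)]$, they give the same law of the data as $t=0$.

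## 3. Proofs

Constants $C$ may depend on the pivot, the classes and any fixed test functions, but not on $n$. The symbol $\Lambda$ denotes any bound of the form $\exp(CT^C)$, so that $\Lambda=b^{o(1)}$. An event is *negligible* if its probability is uniformly smaller than every negative power of $n$. We write $o^*(1)$ for a uniform deterministic bound that vanishes as $n\to\infty$ and then $\delta\to0$.

Define $J_n$ by the first of the following relations. The second follows by direct calculation.

$$\frac{d_*}n\pi^{2\alpha}J_n^{2\alpha+1}\int_0^1y^\alpha(1-y^\alpha)dy=Q,\qquad \frac{d_*J_n}n\int_0^1(1-y^\alpha)dy=\mathcal R_n(d_*). \tag{14}$$

### 3.1 Identification and Information

Introduce

$$\Psi(x,a,e):=\iint a(\mathbf z,u-e)g(\mathbf z|x,u),\qquad B(x,a):=\Psi(x,a',0),\qquad V(x,a):=\iint\frac{a^2g_0}{q_0v_+}.$$

Let $B_0$ be $B$ at the pivot. For $a\in\mathcal A$, symmetry gives $\Psi(x,a,0)=0$. Also $\partial_e\Psi(x,a,e)=-\Psi(x,a',e)$.

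**Lemma 3.1.** *(i) For each $M<\infty$ there are a finite set $\mathcal A_0\subset\mathcal A$ and constants $c_0,\delta_0>0$ such that, throughout $\mathcal N(\delta_0)$, for all $x$ and all $|e|\le2M+1$,*

$$\max_{a\in\mathcal A_0}|\Psi(x,a,e)|\ge c_0|e|,\qquad\max_{a\in\mathcal A_0}|B(x,a)|\ge c_0.$$

*(ii) For almost every $x$, the infimum of $V(x,a)/B_0^2(x,a)$ over $a\in\mathcal A$ with $B_0(x,a)\neq0$ equals $1/\mathcal J(x)$. The function $\mathcal J$ is integrable and bounded away from zero.*

*Proof.* Put $\Phi(x,a,e):=\int_0^1\Psi(x,a',\theta e)d\theta$. Then $\Psi=-e\Phi$, $\Phi(x,a,0)=B(x,a)$, and $\Phi$ is continuous in $(x,e)$.

Suppose that, at the pivot, $\Phi(x,a,e)=0$ for all $a\in\mathcal A$. If $e\ne0$, then $g_0(\cdot|x,u+e)$ is even in $u$. Since $g_0(\cdot|x,u)$ is also even, it has period $2e$. If $e=0$, integration by parts shows that the odd function $\partial_ug_0$ vanishes. Both conclusions contradict Assumption 2.3.

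By compactness, $\max_{\mathcal A_0}|\Phi|\ge2c_0$ at the pivot, for some finite $\mathcal A_0$ and $c_0>0$. On $\mathcal N(\delta)$ we have $|g/g_0-1|\le e^{2\delta}-1$, so these values of $\Phi$ change by at most $C\delta$. This proves (i).

The even part of $1/v_+$ is $1/H$. Hence $V(x,a)$ is the squared norm of $a$ in $L_2$ with weight $g_0/(q_0H)$. In this space, $-B_0(x,a)=\iint asg_0$ is the inner product of $a$ with the odd function $q_0Hs$, whose squared norm is $\mathcal J(x)\le\mathcal I(x)$. The Cauchy–Schwarz inequality and the density of $\mathcal A$ give the formula. Finally, $V\le C$ on $\mathcal A_0$, so $\mathcal J\ge c_0^2/C$. ∎

### 3.2 Proof of Theorem 2.1

*A least favorable family.* Let $c_1(x,\mathbf z,u)$ and $c_2(x,u)$ be smooth and vanish for large $|u|$, with $c_1$ even in $u$. For small $t$, keep $f=f_0$ and put

$$m=m_0+t,\qquad h_t=e^{-\delta/2+tc_1}h_0,\qquad v_t(x,y)=e^{-\delta/2+tc_2(x,y-m_0(x))}v_0(x,y). \tag{15}$$

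Here $h_t$ corresponds to the even density proportional to $p_0e^{tc_1}$ and to $w=e^{-\delta/2}w_0\int p_0e^{tc_1}du\le1$. If $t=t(x)$ is a function with $\|t\|_\infty$ and $\|t'\|_\infty$ small enough, these nuisance functions belong to $\mathcal N(\delta)$.

Complete cases have subdensity $\pi_t:=h_t(x,\mathbf z,y-m_0(x)-t)v_t(x,y)$. Incomplete cases have subdensity $f_0-\int\pi_t\,dy\ge(1-e^{-\delta/2})f_0$. With a dot denoting $\partial_t$, the Fisher information located at $x$ is

$$F(x,t):=\int\Big[\int\frac{\dot\pi_t^2}{\pi_t}dy+\frac{(\int\dot\pi_t\,dy)^2}{f_0-\int\pi_t\,dy}\Big]d\mathbf z .$$

By Cauchy–Schwarz, the second term is at most a constant, depending on $\delta$, times the first. For almost every $(x,\mathbf z)$, the function $h_0^{1/2}$ and its $u$-derivative are square integrable in $u$. The other factors of $\pi_t^{1/2}$ are bounded and smooth in $t$. Hence $t\mapsto\pi_t^{1/2}$ is continuously differentiable in $L_2(dy)$. It follows that $F(x,t)$ is continuous in $t$ and is dominated by a multiple of the integrable function $\mathcal I(x)+\iint h_0$.

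At $t=0$, the score of a complete case is $-s-\partial_u\ln q_0+c_1+c_2$. Let $\rho:=(v_+-v_-)/(v_++v_-)$. Both $\rho$ and $s$ are odd in $u$, so we may let $c_1\to s\rho$ and $c_2\to\partial_u\ln q_0$ in $L_2(h_0)$. The score then tends to $-s(1-\rho)$. Since $v_+(1-\rho)=H$ is even,

$$\int h_0v_+s(1-\rho)\,du=0,\qquad\iint h_0v_+s^2(1-\rho)^2=\iint h_0Hs^2=\mathcal J(x).$$

Thus the incomplete cases contribute nothing in the limit, and $F(\cdot,0)\to e^{-\delta}\mathcal J$ in $L_1$.

Fix $\zeta\in(0,1/2)$. The Fejér means of the bounded function $\mathcal J^{-1/2}$ converge boundedly almost everywhere. Choose first a rescaled Fejér mean $\chi$, then $c_1$ and $c_2$, and then $t_0>0$, so that

$$\int_0^1\chi^2=d_*,\qquad\int_0^1\bar F\chi^4\le(1+\zeta)d_*,\qquad\text{where }\bar F(x):=\sup_{|t|\le t_0}F(x,t). \tag{16}$$

The function $\chi$ is a cosine polynomial of some fixed degree $k_0$.

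*The prior.* Put $J:=(1-\zeta)J_n$. For $j$ in the band $\zeta J\le j\le(1-\zeta)J$, put $\tau_j^2:=n^{-1}[(J/j)^\alpha-1]$. Let $\xi_j$ be independent, with a common smooth compactly supported density of mean zero, variance one and Fisher information at most $1+\zeta$. In (15), take

$$t(x):=\chi(x)\sum_j\tau_j\xi_j\varphi_j(x),$$

where the sum is over the band. The Fourier coefficients of $t$ are $\vartheta_j=\sum_i\chi_{ij}\tau_i\xi_i$, where $\chi_{ij}:=\int\chi\varphi_i\varphi_j$ vanishes for $|i-j|>k_0$. Call $j$ interior if it lies in the band at distance more than $k_0$ from its ends. For interior $j$,

$$\sum_i\chi_{ij}\varphi_i=\chi\varphi_j,\qquad\sum_i\chi_{ij}^2=d_*,\qquad\mathbb E\vartheta_j^2=d_*\tau_j^2(1+o(1)) \tag{17}$$

uniformly. Only $O(1)$ other coefficients are nonzero.

The sum $\sum_j[1+(\pi j)^{2\alpha}]\vartheta_j^2$ has $O(J)$ terms, which are $2k_0$-dependent and of size $O(1/J)$. Its variance is therefore $O(1/J)$. By (14) and (17), its mean is at most $(1-\zeta)Q+o(1)$. Hence $t\in\mathcal E(\alpha,Q)$ with probability tending to one.

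Every draw satisfies $\|t\|_\infty\le CJn^{-1/2}\to0$ and $\|t\|^2\le CJ/n$. Next, $t'(x)$ is a sum of independent centered terms whose squared bounds total $O(J^3/n)$. This is a negative power of $n$, because $\alpha>1$. Hoeffding's inequality on a grid of $n$ points, together with $\|t''\|_\infty\le Cn^{1/2}$, gives $\|t'\|_\infty\to0$ in probability. So the prior probability of $\mathcal F(\delta)\times\mathcal N(\delta)$ tends to one.

Projecting $\tilde m-m_0$ onto the $L_2$ ball of squared radius $CJ/n$ does not increase the loss for any draw. After this projection, draws outside the class contribute $o(J/n)$. It remains to bound the Bayes risk.

*The Bayes risk.* We use the van Trees inequality (Gill and Levit, 1995) in directional form. For a regular model and a smooth compactly supported prior, the Bayes quadratic risk for a linear functional is at least $\dot\vartheta^2/(F_1+F_2)$. Here $\dot\vartheta$ is the derivative of the functional in a fixed direction, $F_1$ is the prior mean of the Fisher information of the data in that direction, and $F_2$ is the Fisher information of the prior in that direction.

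For interior $j$, move the parameter $(\tau_i\xi_i)_i$ in the direction $(\chi_{ij})_i$. By (17), $\dot\vartheta_j=d_*$, and $t$ moves in the direction $\chi^2\varphi_j$. By (16) and the Riemann–Lebesgue lemma,

$$F_1\le n\int\bar F\chi^4\varphi_j^2\le(1+\zeta+o(1))\,nd_*,\qquad F_2\le(1+\zeta+o(1))\,d_*\tau_j^{-2}.$$

Since $(n+\tau_j^{-2})^{-1}=n^{-1}[1-(j/J)^\alpha]$, summation over interior $j$ bounds the Bayes risk from below by

$$\frac{1+o(1)}{1+\zeta}\,\frac{d_*J}n\int_\zeta^{1-\zeta}(1-y^\alpha)dy.$$

Let $\zeta\to0$ and use (14). ∎

### 3.3 Properties of the Pseudo-Responses

Choose $M$ such that $\|m\|_\infty\le M$ and $\|m'\|\le M$ on $\mathcal E(\alpha,Q)$ and on all the classes $\mathcal F(\delta)$. Take $\delta_0$ from Lemma 3.1. The oscillations $\omega_k$ of $m$ on the bins satisfy

$$\sum_k\omega_k^2\le M^2/K. \tag{18}$$

Let $\mathcal G_i$ be generated by the values $(X_l,A_l,A_lY_l)$ in $\mathcal D_i$. For $i=2,3$, let $\mathbb E_i$ and $\mathrm{Var}_i$ be conditional on $\mathcal D_1$ and $\mathcal G_i$. Put $\hat\kappa(x):=\hat\kappa_k$ on $I_k$.

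**Lemma 3.2.** *(i) Let $\|m\|_\infty\le M$ and $\|m'\|\le M$, and let the nuisance functions lie in $\mathcal N(\delta_0)$. For large $n$, outside a negligible event determined by the conditioning variables,*

$$\|\mathbb E_i\hat Y^{(i)}-m\|^2\le\frac{b^9}n,\qquad\mathrm{Var}_i\langle\hat Y^{(i)},\phi\rangle\le\frac1{n_i}\int_0^1\hat\kappa\phi^2,\qquad\hat\kappa\le C, \tag{19}$$

*for $i=2,3$ and all $\phi\in L_2$. On $\mathcal F(\delta)\times\mathcal N(\delta)$, we also have $\int\hat\kappa\le d_*+o^*(1)$ outside that event.*

*(ii) In the setting of Theorem 2.3, (19) holds for $\hat Y^\circ$ with $i=3$, with conditioning on $\mathcal D_1$ alone, and with $\hat\kappa$ computed from plain weights. In this case $\int\hat\kappa\le d+o(1)$.*

*Proof. Cell counts.* Only the $4TK$ cells per bin with $|y|\le2T$ enter (8). The probability $P_{kj}$ of a complete case in such a cell is at least $K^{-2}/\Lambda$, so $n_iP_{kj}\ge b^3/\Lambda$. By Bernstein's inequality, a cell count has relative deviation from $n_iP_{kj}$ greater than $b^{-1/2}$ with probability at most $2\exp(-b^2/\Lambda)$. We exclude the union of these events, which is negligible. In particular, all relevant cells are occupied.

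*Conditional means.* Given $\mathcal G_i$, the vectors $\mathbf Z_l$ of the complete cases are independent, with densities $g(\cdot|X_l,Y_l-m(X_l))$. For $|t|\le T$, put

$$G_a(x,y):=\int a(\mathbf z,y-t)g(\mathbf z|x,y-m(x))d\mathbf z.$$

If $a$ is a member of $\mathcal A_n$, or the derivative or square of one, then $G_a$ oscillates by at most $\Lambda(K^{-1}+\omega_k)$ on $C_{kj}$. The flattening weights in each cell total $1/K$, whatever $v$ may be. Hence, for every $x\in I_k$,

$$\mathbb E\{S_k^{(i)}(a,t)|\mathcal G_i\}=\Psi(x,a,t-m(x))+O(\Lambda(K^{-1}+\omega_k)). \tag{20}$$

Similarly, with $(x_k,y_j)$ the center of $C_{kj}$,

$$\mathbb E\{\hat V_k^{(i)}(a,t)|\mathcal G_i\}=\Sigma_k(a,t)+O(\Lambda b^{-1/2}),\qquad\Sigma_k(a,t):=\sum_j\frac{G_{a^2}(x_k,y_j)}{K^3P_{kj}}. \tag{21}$$

Over the relevant cells, $\sum_lW_l^2\le4T/K$ and $(n_i/K)W_l^2\le\Lambda W_l$. Apply Hoeffding's inequality given $\mathcal G_1$, and use (18). Outside a negligible event,

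$$|S_k^{(1)}(a,t)-\Psi(x,a,t-m(x))|\le\gamma,\qquad|\hat V_k^{(1)}(a,t)-\Sigma_k(a,t)|\le\Lambda b^{-1/2}, \tag{22}$$

simultaneously for all $k$, all $x\in I_k$, all grid points $t$ and all $a\in\mathcal A_n$. The first bound also holds for $a'$.

*The pilot.* Fix $x\in I_k$. By (22), the grid point nearest to $m(x)$ passes the test in Step 1. Thus $|t_k|\le M+1$, and $e:=t_k-m(x)$ satisfies $|e|\le2M+1$. Lemma 3.1(i) and (22) now give $|e|\le3\gamma/c_0$. Consequently,

$$S_k^{(1)}(a',t_k)=B(x,a)+O(\Lambda\gamma),\qquad a\in\mathcal A_n. \tag{23}$$

For $a\in\mathcal A_0$, only a fixed range of $y$ enters $\Sigma_k(a,t_k)$, so $\Sigma_k(a,t_k)\le C$. One such $a$ has $|B(x,a)|\ge c_0$. Therefore $\hat\kappa_k\le C$, and (9) gives $|S_k^{(1)}(\hat a_k',t_k)|\ge(CT)^{-1/2}$.

*Bias.* By (20) and Taylor's formula,

$$\mathbb E_iS_k^{(i)}(\hat a_k,t_k)=-eB(x,\hat a_k)+O(\Lambda(\gamma^2+\omega_k)).$$

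Together with (10) and (23), this yields $|\mathbb E_i\hat Y^{(i)}(x)-m(x)|\le\Lambda(\gamma^2+\omega_k)$. By (18), the integrated square is at most $\Lambda b^4K^{-2}\le b^9/n$.

*Variance.* By (21), (22) and $\Lambda b^{-1/2}=o(1/T)$,

$$\mathrm{Var}_iS_k^{(i)}(\hat a_k,t_k)\le\frac K{n_i}\mathbb E_i\hat V_k^{(i)}(\hat a_k,t_k)\le\frac K{n_i}\big[\hat V_k^{(1)}(\hat a_k,t_k)+T^{-1}\big].$$

Different bins are conditionally independent. Hence

$$\mathrm{Var}_i\langle\hat Y^{(i)},\phi\rangle\le\frac K{n_i}\sum_k\hat\kappa_k\Big(\int_{I_k}\phi\Big)^2\le\frac1{n_i}\int_0^1\hat\kappa\phi^2. \tag{24}$$

*The constant.* Work on $\mathcal F(\delta)\times\mathcal N(\delta)$ and fix $a\in\mathcal A$. Put $\mu_0(x,y):=q_0(x,y-m_0(x))v_0(x,y)$. On the fixed range of $y$ relevant to $a$, we have $q(x,y-m(x))v(x,y)\ge e^{-C\delta}\mu_0(x,y)$. By Jensen's inequality,

$$\frac1{K^2P_{kj}}\le e^{C\delta}K^2\int_{C_{kj}}\frac{dx\,dy}{\mu_0(x,y)}.$$

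For $t=t_k$ and $(x,y)\in C_{kj}$, the value $G_{a^2}(x_k,y_j)$ differs by $o^*(1)$ from $\int a^2(\mathbf z,y-m_0(x))g_0(\mathbf z|x,y-m_0(x))d\mathbf z$. Thus

$$\Sigma_k(a,t_k)\le K\int_{I_k}V(x,a)dx+o^*(1).$$

Also $S_k^{(1)}(a',t_k)=B_0(x,a)+o^*(1)$ by (23). The bin averages of the bounded function $V(\cdot,a)$ converge to it almost everywhere. For any finite $\mathcal A_1\subset\mathcal A$, (9), (22) and dominated convergence therefore give

$$\int_0^1\hat\kappa\le\int_0^1\min\Big\{C,\ \min_{a\in\mathcal A_1}\frac{V(x,a)}{B_0^2(x,a)}\Big\}dx+o^*(1),$$

where $C$ is the bound in (19) and a ratio with zero denominator is infinite. Let $\mathcal A_1$ increase to $\mathcal A$ and apply Lemma 3.1(ii). This proves (i).

*Plain weights.* Let $v\equiv1$, and define $\Psi^\circ$ and $B^\circ$ with $h$ in place of $g$. Now $S_k^{(i)}(a,t)$ is a sum of independent identically distributed terms, and $\hat V_k^{(i)}(a,t)=S_k^{(i)}(a^2,t)$. The unconditional mean of $S_k^{(i)}(a,t)$ is $K\int_{I_k}\Psi^\circ(x,a,t-m(x))dx$, so (20) holds for this mean with $\Psi^\circ$.

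The summands and the total variance are bounded by $\Lambda K/n_i$. Bernstein's inequality and the bound on the pilot give, outside a negligible event,

$$S_k^{(1)}(a',t_k)=B^\circ(x,a)+O(\Lambda\gamma),\qquad\hat V_k^{(1)}(a,t_k)=\iint a^2h+O(\Lambda\gamma),$$

for all $a\in\mathcal A_n$ and $x\in I_k$. The second expansion also holds for $\mathbb E\{\hat V_k^{(3)}(a,t_k)|\mathcal D_1\}$.

Since $B^\circ=-\iint ah\,\partial_u\ln h$, the infimum of $\iint a^2h/(B^\circ)^2$ over $\mathcal A$ is $1/\mathcal I(x)$. For every $x$, some $a$ has $B^\circ(x,a)\ne0$, because $h$ is not constant in $u$. Compactness gives $\hat\kappa\le C$, and dominated convergence gives $\int\hat\kappa\le d+o(1)$.

The bias calculation is unchanged, because $\Psi^\circ(x,a,0)=0$. Finally, given $\mathcal D_1$, the variable $\langle\hat Y^\circ,\phi\rangle$ is a constant plus $n_3$ independent terms, and each observation falls in only one bin. Bounding the variance of each term by its second moment gives (24). ∎

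### 3.4 Proofs of Theorems 2.2 and 2.3

Negligible events can be ignored, since $|\hat m|\le b$. For large $n$, the truncation in Step 4 does not increase the loss.

*Cost of the choice.* Let $\bar m$ be the chosen candidate, and let $\tilde m$ be any candidate with a nonrandom index. Let $\Delta$ be the maximum of $|\langle\hat Y^{(2)}-m,\phi\rangle|$ over the normalized nonzero differences $\phi$ between $\tilde m$ and the other candidates. From $\|\bar m-\hat Y^{(2)}\|\le\|\tilde m-\hat Y^{(2)}\|$ we get

$$\|\bar m-m\|^2-\|\tilde m-m\|^2\le2\langle\hat Y^{(2)}-m,\bar m-\tilde m\rangle\le2\Delta(\|\bar m-m\|+\|\tilde m-m\|).$$

Therefore

$$\|\bar m-m\|\le\|\tilde m-m\|+2\Delta. \tag{25}$$

The $O(b^4)$ directions $\phi$ depend only on $\mathcal D_1$ and $\mathcal D_3$. By (19), the conditional mean of $\Delta^2$ is at most $Cb^{13}/n=o(n^{-2\alpha/(2\alpha+1)})$. It suffices to exhibit one good candidate.

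*Risk of a filter.* Take grid values $\beta\ge\alpha$ and $J$ with $\beta\to\alpha$ and $J/J_n\to1$, and apply the filter to $\hat Y^{(3)}$. On $\mathcal F(\delta)$, the coefficients $\theta_j$ of $m$ satisfy $\sum_{j>b}(\pi j)^{2\alpha}\theta_j^2\le Q+o(1)$, because the corresponding tail of $m_0$ vanishes. Hence

$$\sum_j(1-\lambda_j)^2\theta_j^2\le(Q+o(1))(\pi J)^{-2\alpha}.$$

By (19), the pseudo-responses add at most $(b^9/n)^{1/2}$ to the norm of the conditional bias.

For the variance, use $\varphi_j^2=1+2^{-1/2}\varphi_{2j}$ for $j\ge1$. The Cauchy–Schwarz and Bessel inequalities bound the integrated conditional variance by

$$\frac1{n_3}\sum_j\lambda_j^2\int\hat\kappa\varphi_j^2\le\frac1{n_3}\Big[\int\hat\kappa\ \sum_j\lambda_j^2+CJ^{1/2}\Big]\le(d_*+o^*(1))\frac Jn\int_0^1(1-y^\alpha)^2dy.$$

By (14), squared bias and variance total at most $\mathcal R_n(d_*)(1+o^*(1))$. With (25) and Theorem 2.1, this proves (12). On $\mathcal E(\alpha,Q)\times\mathcal N(\delta_0)$, the same calculation with $\hat\kappa\le C$ gives the stated rate. Theorem 2.2 is proved.

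For Theorem 2.3, replace $d_*$ by $d$ in (14), apply the filter to $\hat Y^\circ$, and use Lemma 3.2(ii). Together with (25), this gives the upper bound in (13).

For the lower bound, keep all nuisance functions fixed and take $m=t$. The law of an incomplete case does not depend on $t$, and $F(x,t)=\mathcal I(x)$. This function is integrable and, by (7) and Lemma 3.1, bounded away from zero. Fejér means of $\mathcal I^{-1/2}$ give (16) with $d$ in place of $d_*$. The rest of Section 3.2 then applies with the same replacement. ∎

## 4. Conclusion and Future Work

Auxiliary covariates in the scale can do more than improve a constant. Under Assumptions 2.1–2.3 and the product mechanism (3), they make the regression function estimable at the classical rate when availability depends on the response. The exact price of uniform protection against such dependence is the replacement of $d$ by $d_*$. To first order, the estimator pays nothing when MAR holds exactly.

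The results are asymptotic. The tuning sequences were chosen to simplify the proofs, and no claim is made about small samples. A practical version of the estimator is a natural next step. Two theoretical problems also remain open here: asymmetric errors that are independent of the covariates, and an additive component in $\mathbf Z$. In both, the reflection argument is no longer available.
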